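# Tight Lower Bounds for Bounded Min-Knapsack Demand Response with Few Marginal Consumers

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand response lowers peak load by paying unreliable consumers to cut their consumption. Singh et al. (2021) allocate multi-unit cuts through bounded min-knapsack and bound the excess loss by $4C+1$, where the market price $C$ is at least every consumer's cost. We show that the best constant for their reduction, solved exactly and without superfluous units, is $2C$. We then determine the best constant for allocations in which all but $s$ consumers are within $R$ units of zero or of their capacity. For $s=1$ it is $C/4$, whatever $R$ is. As $R\to\infty$, it is asymptotic to $C/(4R^2)$ for $s=2$ and to $4C/(9R^4)$ for $s=3$. For every fixed $s$, its asymptotic value is given by the extremal gap in Siegel's lemma. For a peak with $d$ slots, the constant tends to zero exactly when $s\ge 2d$, and for fixed $s,d$ it then has order $CR^{-2(s+1-2d)/d}$. The main tool is a sparse approximation theorem for integer programs with arbitrary real matrices, tight up to a factor $O(d^2s)$. The lower bounds need no complexity assumption. The upper bounds for $s\ge2$ are existence results.

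## 1. Introduction

Peak demand is costly to serve, and renewable supply makes shortages harder to predict. A distributor company (DC) can respond by asking consumers to give up some units of electricity. Each requested unit is delivered only with a certain *compliance probability* (CP). The DC pays for delivered units and suffers a quadratic loss for missing its target.

Li et al. (2020) solve the single-unit problem without payments by sorting. Singh et al. (2021) add costs and multi-unit capacities. Their algorithm MinKPDR replaces the quadratic loss by a covering constraint, with an additive guarantee of $4C+1$. A greedy knapsack routine costs them a further factor of two. Their learning algorithm is compared with MinKPDR, so its regret does not count this offline error.

This paper asks how small the offline error can be made. Call a consumer *marginal* if its request is more than $R$ units away from both zero and its capacity. A vertex of a linear program with $s$ constraints besides the capacities has at most $s$ coordinates off their bounds. Consider any method that takes such a vertex, re-optimizes those coordinates freely, and moves every other coordinate by at most $R$. Its output has at most $s$ marginal consumers, however long it searches. We find the best additive guarantee for allocations of this shape, with the asymptotically exact constant for every fixed $s$.

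Sparsity and proximity are well understood for exact solutions of integer programs. Eisenbrand & Shmonin (2006) and Aliev et al. (2018) bound the support using the pigeonhole principle and Siegel's lemma. Eisenbrand & Weismantel (2020) bound the distance to a fractional vertex. These bounds grow with the integer coefficients, which here means with the common denominator of the CPs. Brinkop et al. (2026) handle arbitrary coefficients by allowing a small violation. Their rounding step has at most $2d$ fractional variables for $d$ constraints, but it does not limit how many variables are far from their bounds.

The closest work is by Kuhlmann et al. (2025). They approximate a nonnegative integer combination of vectors in dimension $d$ by one with $s$ terms. Their error decays like $2^{-s/d}$ when $d$ of the vectors generate the whole cone. They also treat cones that fill the space, and they leave general pointed cones open. Our Theorem 2 gives this decay for every matrix, with the error measured against its largest entry. It also allows upper bounds, a linear objective and any $R$, and it has a nearly matching lower bound. From their work we take the plan of removing one coordinate at a time and summing a geometric series. The additional step is to interleave $d+1$ pigeonhole moves whose errors cancel, so that the error does not grow with the distance travelled.

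## 2. Mathematical Model

Consumer $i\in\{1,\dots,n\}$ has an integer capacity $k_i$, a CP $p_i\in[0,1]$ and a unit cost $c_i\in[0,C]$. An *allocation* is an integer vector $x$ with $0\le x_i\le k_i$. Requested units are delivered independently. For a shortage $\mathcal E>0$, the expected loss of Singh et al. (2021) is $C\,F(x)$, where

$$F(x)=(p\cdot x-\mathcal E)^2+b\cdot x,\qquad b_i=p_i\left(1-p_i+c_i/C\right). \tag{1}$$

Note that $0\le b_i\le p_i(2-p_i)\le1$. MinKPDR requests every unit if $\sum_i p_ik_i<\mathcal E$. Otherwise it solves, over allocations,

$$\min\ b\cdot x\quad\text{s.t.}\quad p\cdot x\ge\mathcal E. \tag{2}$$

Fix an integer $R\ge0$, and write $B=R+2$ throughout. Consumer $i$ is *marginal* in $x$ if $R<x_i<k_i-R$. An allocation is *$(s,R)$-simple* if it has at most $s$ marginal consumers. Define

$$\Gamma(s,R)=\sup_{\text{instances}}\Big(\min_{x\ (s,R)\text{-simple}}F(x)-\min_xF(x)\Big).$$

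The supremum ranges over all $n$, capacities, CPs, costs and shortages. Define $\Gamma^{\rm kn}(s,R)$ in the same way for feasible instances of (2), with both minima taken over feasible allocations.

Our examples use *tied* instances. Given an allocation $x^\circ$, set $c_i=Cp_i$ and $\mathcal E=p\cdot x^\circ+\frac12$. Then $b=p$, and completing the square gives

$$F(x)-\min F=\big(p\cdot(x-x^\circ)\big)^2. \tag{3}$$

## 3. Optimal Constants for Multi Unit Reduction

We first settle the constant for MinKPDR itself. Ties in (2) are broken so that no unit can be dropped without losing feasibility. Some such rule is needed, because units with $p_i=1$ and $c_i=0$ are free in (2). All proofs are in the appendix.

**Theorem 1.** *With (2) solved exactly and ties broken as above, the MinKPDR allocation $\tilde x$ satisfies $F(\tilde x)\le\min F+2$. The constant $2$ cannot be lowered.*

Rounding the continuous relaxation of (1) does better. Algorithm 1 is this standard method. It needs one sort and returns a $(1,0)$-simple allocation.

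**Algorithm 1** Merit-order rounding

1. Set $x=0$. Sort the consumers with $p_i>0$ by increasing $b_i/p_i$.
2. For each consumer $i$ in this order, compute $y=(\mathcal E-b_i/(2p_i)-p\cdot x)/p_i$.
   - If $y\ge k_i$, set $x_i=k_i$ and continue.
   - Otherwise set $x_i$ to an integer nearest to $\max(y,0)$ and stop.

To go further we use a theorem about general integer programs. In it, $A$ and $g$ are unrelated to the CPs and costs.

**Theorem 2.** *Let $d\ge1$, $s\ge2d$ and $\Phi=B^{-(s+1-2d)/d}$.*

*(a) For all capacities, every $A\in[-1,1]^{d\times n}$, every $g\in\mathbb R^n$ and every allocation $x^*$, there is an $(s,R)$-simple allocation $x$ with*
$$g\cdot x\le g\cdot x^*,\qquad \|A(x-x^*)\|_\infty\le6d^2s\,\Phi.$$
*Every consumer that is marginal in $x$ is marginal in $x^*$.*

*(b) There are $A\in[0,1]^{d\times(s+1)}$, capacities at most $4R+4$ and an allocation $x^\circ$ such that $\|A(x-x^\circ)\|_\infty\ge\Phi/144$ for every $(s,R)$-simple $x$.*

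To recover the setting of Kuhlmann et al. (2025), take $R=0$, $g=\mathbf 1$ and capacities larger than $\|x^*\|_1$. No coordinate of $x$ can then reach its capacity. So $x$ has at most $s$ nonzero entries, and its error is at most $24d^2s\,2^{-s/d}$. On simplicial cones their bound uses other parameters and can be smaller.

The exact constants involve the quantity

$$\rho_s=\max_{a\in[0,1]^s}\ \min\big\{|a\cdot z|:\ z\in\mathbb Z^s,\ 0<\|z\|_\infty\le R+1\big\}.$$

This is the extremal gap in the real form of Siegel's lemma. For $R=0$, it is the largest possible spacing of the subset sums of $s$ numbers in $[0,1]$. Lemma 3 recalls that $B^{1-s}\le\rho_s\le sB^{1-s}$.

**Theorem 3.** *For all $s\ge1$ and $R\ge0$,*

$$\frac{\rho_s^2}{4}\le\Gamma(s,R)\le\frac{\rho_s^2}{4}\Big(1+\frac{28(s+1)}{B}\Big)^2,$$

$$\rho_s\le\Gamma^{\rm kn}(s,R)\le\rho_s\Big(1+\frac{7(s+1)}{B}\Big).$$

*Moreover, $\Gamma(1,R)=1/4$ for every $R$, and Algorithm 1 attains this guarantee. As $R\to\infty$,*

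$$\Gamma(2,R)\sim\frac1{4R^2},\qquad\Gamma(3,R)\sim\frac4{9R^4}.$$

Thus, with one marginal consumer, no search of fixed radius improves on sorting in the worst case. Each further marginal consumer gains a factor of order $R^2$. The bounds do not depend on $n$ or on the capacities.

## 4. Linear Regret for Unknown CPs

A learner chooses allocations $x_1,\dots,x_T$ from past observations. Its regret against the true optimum is $C\sum_t(F(x_t)-\min F)$. The following explicit instance makes this regret linear for simple allocations. It also shows that the exponent in Theorem 3 does not rely on very unreliable consumers.

**Example 1.** Fix $s\ge1$ and an even $k>2R$. Take the following consumers, all with CP at least $1/2$.

| Consumer | CP | Capacity |
|---|---|---|
| $0$ | $1$ | $2k$ |
| $h=1,\dots,s-1$ | $1-B^{-h}$ | $2R+2$ |
| $s$ | $1-B^{1-s}/k$ | $k$ |

Let $x^\circ$ request half of every capacity, and use the tied instance for $x^\circ$ in every round.

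**Theorem 4.** *On Example 1, every learner that plays only $(s,R)$-simple allocations has regret against the true optimum at least*
$$CT\Big(\frac12-\frac Rk\Big)^2B^{-2(s-1)}.$$
*This holds even if the learner is told the CPs.*

This does not contradict the $O(\log T)$ bound of Singh et al. (2021), whose benchmark is MinKPDR. It shows that no learner with fixed $s$ and $R$ can extend such a bound to the true optimum.

## 5. Results for Multi Slot Peaks

Suppose the peak has $d$ slots, with shortage vector $\mathcal E$. Each unit requested from consumer $i$ is independently delivered in slot $j$ with probability $p_{ji}$, or is not delivered at all. The columns $p_i$ of $P=(p_{ji})$ therefore satisfy $\|p_i\|_1\le1$. Summing the loss over the slots gives

$$F(x)=\|Px-\mathcal E\|_2^2+b\cdot x,\qquad b_i=\sum_jp_{ji}(1-p_{ji}+c_i/C).$$

Define $\Gamma_d(s,R)$ as before, so that $\Gamma_1=\Gamma$.

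**Theorem 5.** *For all $d\ge1$ and $R\ge0$:*

*(a) $\Gamma_d(s,R)=\infty$ for $s<d$, and $\Gamma_d(d,R)=d/4$.*

*(b) For $d<s<2d$,*
$$\frac{2d-s}{4}\le\Gamma_d(s,R)\le\frac{2d-s}{4}+O_d(B^{-2/d}).$$

*(c) For $s\ge2d$ and $\Phi=B^{-(s+1-2d)/d}$,*
$$\frac{\Phi^2}{(144d)^2}\le\Gamma_d(s,R)\le36d^5s^2\,\Phi^2.$$

So $d$ marginal consumers make the excess loss bounded. As $R\to\infty$, each of the next $d$ removes exactly $C/4$ of it. Only from $s=2d$ onwards can a larger search radius drive the excess to zero.

## 6. Conclusion

The additive guarantee of Singh et al. (2021) improves to $2C$ for their own reduction, and no further. Allocations with $s$ marginal consumers achieve $(1+o(1))C\rho_s^2/4$ for fixed $s$ as $R\to\infty$, and this is also optimal. Two gaps remain. For $d\ge2$ and $s\ge2d$ we do not determine the leading constant. For small $R$ and growing $s$, our bounds differ by a factor polynomial in $s$.

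## References

Aliev, I. Siegel's lemma and sum-distinct sets. *Discrete & Computational Geometry*, 39, 2008.

Aliev, I., De Loera, J. A., Eisenbrand, F., Oertel, T., and Weismantel, R. The support of integer optimal solutions. *SIAM Journal on Optimization*, 28(3), 2018.

Brinkop, H., Chen, H., Chen, L., Jansen, K., and Zhang, G. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302, 2026.

Eisenbrand, F. and Shmonin, G. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5), 2006.

Eisenbrand, F. and Weismantel, R. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

Kuhlmann, S., Oertel, T., and Weismantel, R. Sparse approximation in lattices and semigroups. In *IPCO*, 2025. Full version: arXiv:2410.23990.

Li, Y., Hu, Q., and Li, N. A reliability-aware multi-armed bandit approach to learn and select users in demand response. *Automatica*, 119, 2020.

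Singh, A., Reddy, P. M., Jain, S., Gujar, S., and Nagy, Z. Designing bounded min-knapsack bandits algorithm for sustainable demand response. In *ICML Workshop on Tackling Climate Change with Machine Learning*, 2021.

## 7. Appendix

### 7.1. Proof of Theorem 1

*Proof.* Let $x^*$ minimize $F$, and put $G=F(\tilde x)-F(x^*)$.

Suppose first that (2) is infeasible, and let $t=p\cdot(\tilde x-x^*)\ge0$. Passing from $x^*$ to $\tilde x$ lowers the square by at least $t^2$ and raises the linear term by at most $2t$. Hence $G\le1$.

Now suppose that (2) is feasible. By the tie-breaking rule, the overshoot $o=p\cdot\tilde x-\mathcal E$ satisfies $0\le o<p_i$ whenever $\tilde x_i>0$. Put $e=\mathcal E-p\cdot x^*$. If $e\le0$, then $b\cdot\tilde x\le b\cdot x^*$ and $G\le o^2\le1$. If $e>0$, choose $i$ with $\tilde x_i>x^*_i$ and put $q=p_i$. Add one unit of $i$ to $x^*$. This raises the linear term by at most $q(2-q)$.

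*Case 1: $q\ge e$.* The new allocation is feasible for (2). Hence $G\le q^2+q(2-q)\le2$.

*Case 2: $q<e$.* Add an inclusion-minimal collection of further units that covers $e-q$. Let $u$ be the smallest CP in it. Its total CP is less than $e-q+u$, so it raises the linear term by at most
$$(2-u)(e-q+u)\le2(e-q)+2u-u^2.$$
The result is feasible for (2). Therefore
$$G\le q^2+q(2-q)+2(e-q)+2u-u^2-e^2=(2e-e^2)+(2u-u^2)\le2.$$

For tightness, take one consumer with $k_1=p_1=1$ and $c_1=C$. For $0<\mathcal E<1$ we get $G=2-2\mathcal E$. Let $\mathcal E\to0$. □

### 7.2. Proof of Theorem 2

**Lemma 1.** *Let $A\in[-1,1]^{d\times n}$, and let $M\ge2$ and $r\ge d$ be integers. Any $r$ indices support a nonzero integer vector $z$ with $\|z\|_\infty\le M-1$ and $\|Az\|_\infty\le rM^{1-r/d}$. Any $m\ge r$ indices support $m-r+1$ linearly independent such vectors.*

*Proof.* This is the usual pigeonhole argument. On $\{0,\dots,M-1\}^r$, each row of $A$ takes values in an interval of length $r(M-1)$. Cut each interval into $q=\lceil M^{r/d}\rceil-1$ equal parts. Since $q^d<M^r$, two points fall in the same part in every row. Their difference works, because $q\ge M^{r/d}-1\ge(M-1)M^{r/d-1}$.

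For the last claim, choose such a vector, discard one index of its support, and repeat while $r$ indices remain. On the discarded indices, the chosen vectors form a nonsingular triangular matrix. □

**Lemma 2.** *Let $D$ be the set of marginal consumers of an allocation $x$. Let $z^0,\dots,z^d$ be linearly independent integer vectors supported on $D$, with $\|z^j\|_\infty\le R+1$. Let $J_0,\dots,J_d$ be closed intervals of length one that contain $0$. For any $A\in\mathbb R^{d\times n}$ and $g\in\mathbb R^n$, there is an allocation*
$$x'=x+\zeta+\sum_j\phi_jz^j,\qquad A\zeta=0,\quad g\cdot\zeta\le0,\quad\phi_j\in J_j,$$
*whose marginal consumers form a proper subset of $D$.*

*Proof.* Choose $\alpha\ne0$ with $\sum_j\alpha_jAz^j=0$, and put $v=\sum_j\alpha_jz^j$. Then $v\neq0$. Negating $\alpha$ if necessary, assume $g\cdot v\le0$. Negating the triple $(\alpha_j,z^j,J_j)$ where necessary, assume that every $\alpha_j\ge0$.

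Start with integer counters $N_j=0$, and let a real time $t$ increase from $0$. Put $\phi_j=N_j-t\alpha_j$. Whenever $\alpha_j>0$ and $\phi_j$ is at the left end of $J_j$, increase $N_j$ by one. Perform simultaneous increments one after another. Then $\phi_j\in J_j$ at all times.

Each increment moves the integer point
$$x+\sum_jN_jz^j=x+tv+\sum_j\phi_jz^j$$
by a single $z^j$. The point is unbounded as $t\to\infty$, so some coordinate $i\in D$ eventually leaves $[R+1,\,k_i-R-1]$. Stop at the first such step. That step changes each coordinate by at most $R+1$, so the point is still an allocation. Coordinates outside $D$ never change. Take $\zeta=tv$. □

*Proof of Theorem 2(a).* Start from $x^*$. Suppose the current allocation has $m>s$ marginal consumers. Lemma 1, with $M=B$ and $r=m-d$, gives $d+1$ independent vectors supported on them. Apply Lemma 2 with $J_j=[0,1]$ if $g\cdot z^j\le0$, and $J_j=[-1,0]$ otherwise. Then $g\cdot x$ does not increase, the marginal set shrinks, and $Ax$ moves by at most $(d+1)rB^{1-r/d}$ in the maximum norm.

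Repeat until the allocation is simple. Each value $r\ge r_0=s+1-d$ occurs at most once. Put $\theta=B^{-1/d}$, so that $\theta\le2^{-1/d}\le1-\frac1{2d}$. Then
$$\sum_{r\ge r_0}rB^{1-r/d}=\frac{\Phi}{1-\theta}\Big(r_0+\frac{\theta}{1-\theta}\Big)\le2d(s+d)\Phi\le3ds\,\Phi.$$
Multiplying by $d+1\le2d$ gives the bound. □

*Proof of Theorem 2(b).* Write $s+1-d=d\ell+t$ with $\ell\ge1$ and $1\le t\le d$. Put
$$u=d+t,\qquad \sigma_0=B^{-t/d}/36,\qquad \sigma=\sigma_0B^{1-\ell}=\Phi/36.$$

Draw a $d\times u$ matrix $G_0$ with independent entries uniform on $[0,1]$. For an integer vector $z$ with $\|z\|_\infty=h\ge1$, we have $\Pr(\|G_0z\|_\infty<\sigma_0)\le(2\sigma_0/h)^d$. There are at most $2u(3h)^{u-1}$ such vectors. The union bound over $1\le h<B$ is at most
$$2u\,3^{u-1}(2\sigma_0)^d\sum_{h=1}^{B-1}h^{t-1}<18^d(2\sigma_0)^dB^t=1.$$
Fix $G_0$ for which none of these events occurs.

Form $G$ by appending the columns $\sigma_0B^{-h}e_j$ for $1\le h<\ell$ and $1\le j\le d$. It has $s+1-d$ columns. We claim that
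$$\|Gz\|_\infty\ge\sigma\quad\text{for every integer }z\text{ with }0<\|z\|_\infty<B. \tag{4}$$
The appended columns contribute at most $\sigma_0-\sigma$ in absolute value to each row. This proves (4) when $z$ uses a column of $G_0$. Otherwise, take a row in which some appended column has a nonzero coefficient. Its value is an integer multiple of $\sigma$. It is nonzero, since its last nonzero base-$B$ digit is not divisible by $B$.

Give the columns of $G$ capacity $2R+2$. Form $A$ by appending the $d$ columns $(\sigma/k)e_j$, each with capacity $k=4R+4$. Let $x^\circ$ request half of every capacity, and let $x$ be simple.

The last $d$ columns contribute at most $\sigma/2$ in absolute value to each row of $A(x-x^\circ)$. If $x$ differs from $x^\circ$ on a column of $G$, then (4) gives an error of at least $\sigma/2$. Otherwise all $s+1-d$ columns of $G$ are marginal, so one of the last $d$ is not. That coordinate has moved by at least $k/2-R\ge k/4$, and the error in its row is at least $\sigma/4=\Phi/144$. □

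### 7.3. Proof of Theorem 3

The next lemma collects classical estimates. For the constant $4/3$ in Siegel's lemma, and the link with subset sums, see Aliev (2008). We include a proof for our normalization.

**Lemma 3.** *We have $B^{1-s}\le\rho_s\le sB^{1-s}$. Also $\rho_1=1$, $\rho_2=1/B$, and $\rho_3\sim\frac43R^{-2}$ as $R\to\infty$.*

*Proof.* The vector $(1,B^{-1},\dots,B^{1-s})$ gives the lower bound, and Lemma 1 gives the upper bound. For $s=2$, assume $a_1\le a_2$ and $a_2>0$. Dirichlet's theorem gives integers $1\le q<B$ and $0\le q'\le q$ with $|qa_1/a_2-q'|\le1/B$. Hence $\rho_2\le1/B$.

For $s=3$, consider the body $\{z\in(-B,B)^3:|a\cdot z|\le\sigma\}$. Its volume is nonincreasing in each $a_i\ge0$, because for uniform $z$ the sum of the other two terms is symmetric and unimodal. At $a=\mathbf 1$, the volume is $6\sigma B^2-\frac23\sigma^3$ for $\sigma\le B$. This exceeds $8$ for some $\sigma=(\frac43+o(1))B^{-2}$. Minkowski's theorem then gives $\rho_3\le\sigma$.

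Conversely, put $h=\lceil(R+1)/2\rceil$, $u=(2h+1,-h,-h)$ and $u'=(-h,2h+1,-h-1)$. Then
$$a=u\times u'=(3h^2+2h,\ 3h^2+3h+1,\ 3h^2+4h+1).$$
Consecutive entries of $a$ differ by $h+1$ and $h$, so $a$ is primitive. Thus every integer solution of $a\cdot z=0$ has the form $\alpha u+\beta u'$ with $\alpha,\beta\in\mathbb Z$. A nonzero solution has a coordinate of absolute value at least $2h+1>R+1$. This is the third coordinate if $\alpha\beta>0$, and one of the first two otherwise. Dividing $a$ by its largest entry gives $\rho_3\ge1/(3h^2+4h+1)\sim\frac43R^{-2}$. □

*Proof of Theorem 3.* Write $\rho=\rho_s$.

*Lower bounds.* Take $s$ *main* consumers whose CPs attain $\rho$, each with capacity $2R+2$ and $x_i^\circ=R+1$. Add a *last* consumer with CP $\rho/k$ and a large even capacity $k$. Set $c_i=Cp_i$. A simple allocation $x$ is of one of two types:

- Some main coordinate differs from $x^\circ$. Then the main consumers contribute at least $\rho$ in absolute value to $p\cdot(x-x^\circ)$.
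- All main coordinates agree with $x^\circ$. Then the last consumer is not marginal.

For $\Gamma$, set the last coordinate of $x^\circ$ to $k/2$ and use the tied instance. Then $|p\cdot(x-x^\circ)|$ is at least $\rho/2$ for the first type, and at least $\rho(\frac12-\frac Rk)$ for the second. Apply (3) and let $k\to\infty$.

For $\Gamma^{\rm kn}$, set the last coordinate of $x^\circ$ to $R+1$ and put $\mathcal E=p\cdot x^\circ$. Since $b=p$, the allocation $x^\circ$ is optimal for (2). The last consumer's contribution to $p\cdot(x-x^\circ)$ lies in $[-\rho(R+1)/k,\ \rho)$. So a feasible $x$ of the first type has main contribution at least $+\rho$. A feasible $x$ of the second type has last coordinate at least $k-R$. Either way, its excess cost is at least $\rho(1-(2R+1)/k)$. Let $k\to\infty$.

*Upper bound on $\Gamma$.* Let $x^*$ minimize $F$ over allocations, and put $g=\nabla F(x^*)$. Then
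$$F(x^*+z)-F(x^*)=g\cdot z+(p\cdot z)^2. \tag{5}$$
Apply Theorem 2(a) with $d=1$, $A=p^\top$ and $s+1$ in place of $s$. We get $x'$ with $g\cdot(x'-x^*)\le0$ and $|p\cdot(x'-x^*)|\le6(s+1)B^{-s}$. If $x'$ is $(s,R)$-simple, the bound follows from (5) and $B^{-s}\le\rho/B$.

Otherwise $x'$ has exactly $s+1$ marginal consumers. Lemma 1 gives a nonzero integer vector $v$ on them with $|p\cdot v|\le(s+1)B^{-s}$. Discard one index of its support. By the definition of $\rho$, the other $s$ indices support a nonzero integer vector $w$ such that $\omega=p\cdot w$ satisfies $|\omega|\le\rho$. The vectors $v,w$ are independent, and both have maximum norm at most $R+1$.

These consumers are also marginal in $x^*$, so $x^*\pm w$ are allocations. Optimality and (5) give $|g\cdot w|\le\omega^2$. Hence $g\cdot w=-2\phi_0\omega^2$ for some $|\phi_0|\le\frac12$.

Apply Lemma 2 to $x'$. For $w$ use the interval $[\phi_0-\frac12,\phi_0+\frac12]$. For $v$ use whichever of $[0,1]$ and $[-1,0]$ ensures $\phi_v\,g\cdot v\le0$. The result $x$ is $(s,R)$-simple, and
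$$p\cdot(x-x^*)=\phi_w\omega+e,\qquad|e|\le7(s+1)B^{-s}\le7(s+1)\rho/B.$$
Since $|\phi_w|\le1$, equation (5) gives
$$\begin{aligned}F(x)-F(x^*)&\le-2\phi_0\phi_w\omega^2+(\phi_w\omega+e)^2\\&\le(\phi_w-\phi_0)^2\omega^2+2|\omega||e|+e^2\\&\le\big(\rho/2+2|e|\big)^2.\end{aligned}$$
This is the stated bound.

*Upper bound on $\Gamma^{\rm kn}$.* Let $x^*$ solve (2), and repeat the two steps with $A=b^\top$ and $g=-p$. Choose $v$ and $w$ for the vector $b\in[0,1]^n$. In Lemma 2, choose both intervals so that $g\cdot x$ does not increase. Then $p\cdot x\ge p\cdot x^*\ge\mathcal E$, and $b\cdot(x-x^*)\le\rho+7(s+1)\rho/B$.

*Small $s$.* Let $\bar x$ be the vector of Algorithm 1 before its final rounding. The $i$-th partial derivative of $F$ there is $p_i\big(2(p\cdot\bar x-\mathcal E)+b_i/p_i\big)$ when $p_i>0$. By the sorting and the stopping rule, it is nonpositive at full coordinates, nonnegative at empty ones, and zero at a partially filled one. So $\bar x$ minimizes the convex function $F$ over the real box. Rounding the partially filled coordinate adds at most $p_i^2/4\le1/4$. With the lower bound, this gives $\Gamma(1,R)=1/4$. The cases $s=2,3$ follow from Lemma 3. □

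### 7.4. Proof of Theorem 4

*Proof.* Let $x=x^\circ+z$ be simple. Then
$$p\cdot z=\Big(\sum_{i=0}^sz_i-\sum_{h=1}^{s-1}z_hB^{-h}\Big)-B^{1-s}\frac{z_s}{k}.$$
The bracket is an integer multiple of $B^{1-s}$, and $|z_s|\le k/2$. So $|p\cdot z|\ge B^{1-s}/2$ unless the bracket vanishes.

Suppose it vanishes. Then $\sum_{h=1}^{s-1}z_hB^{-h}$ is an integer. Since each digit satisfies $|z_h|<B$, this forces $z_1=\dots=z_{s-1}=0$, and hence $z_0=-z_s$. Consumers $0,\dots,s-1$ are therefore marginal, so consumer $s$ is not. It follows that $|z_s|\ge k/2-R$ and $|p\cdot z|\ge B^{1-s}(\frac12-\frac Rk)$.

Apply (3) in every round. □

### 7.5. Proof of Theorem 5

*Proof.* Tied instances extend to $d$ slots. For nonzero columns, set $c_i=C\|p_i\|_2^2/\|p_i\|_1\le C$ and $\mathcal E=Px^\circ+\frac12\mathbf 1$. Then $b\cdot x=\mathbf 1\cdot Px$, so
$$F(x)-\min F=\|P(x-x^\circ)\|_2^2.$$

*Part (c).* For the lower bound, use the tied instance with $P=A/d$, where $A$ comes from Theorem 2(b). For the upper bound, apply Theorem 2(a) to a minimizer $x^*$, with $A=P$ and $g=\nabla F(x^*)$. This gives
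$$F(x)-F(x^*)\le\|P(x-x^*)\|_2^2\le d(6d^2s\Phi)^2.$$

*Lower bounds in (a) and (b).* Give each slot its own copy of Example 1 with $s=1$. Each copy has a first consumer with CP $1$ and a second with CP $1-1/k$. The error in that slot is $z_0+z_1-z_1/k$.

If the first consumer is not marginal, this error is at least $k/2-R$ in absolute value. If the second is not marginal, it is at least $\frac12-\frac Rk$. For $s<d$, some first consumer is not marginal. For $d\le s<2d$, either that happens or at least $2d-s$ second consumers are not marginal. Let $k\to\infty$.

*Upper bound in (a).* Let $\bar x$ minimize $F$ over the real box. Among the points $y$ of the box with $Py=P\bar x$, choose a vertex minimizing $b\cdot y$. At most $d$ of its coordinates are off their bounds. Round these independently to adjacent integers, preserving their means. Each raises the expected value of $F$ by at most $\|p_i\|_2^2/4\le1/4$.

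*Upper bound in (b).* By (a), we may assume $R\ge4d$. By (c), there is a $(2d,R)$-simple $x'$ with $F(x')\le\min F+O_d(B^{-2/d})$. Let $D$ be its marginal set, and put $m=|D|$. We may assume $s<m\le2d$.

Apply Lemma 1 on $D$, with $A=P$, $r=d+1$ and $M=\lfloor R/(4d)\rfloor+1$. It gives $m-d$ independent integer vectors $v$, each with $\|v\|_\infty\le R/(4d)$ and $\|Pv\|_2^2=O_d(B^{-2/d})$. Extend them by $2d-s$ unit vectors on $D$ to an independent family $\mathcal V$. The space $V=\operatorname{span}(\mathcal V)\cap\ker P$ has dimension at least $m-s$.

The polytope
$$\{y\in x'+V:\ R/2\le y_i\le k_i-R/2\ \text{ for all }i\in D\}$$
contains $x'$. Choose a vertex $y$ minimizing $b\cdot y$. Then $F(y)\le F(x')$, and at least $m-s$ coordinates in $D$ are at distance exactly $R/2$ from a bound.

Write $y=x'+\sum_{v\in\mathcal V}t_vv$. Round the $t_v$ independently to adjacent integers, preserving their means, and call the resulting vector $x$. Each coordinate moves by at most $R/4+1\le R/2$. So $x$ is always an $(s,R)$-simple allocation. Finally,
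$$\mathbb EF(x)\le F(y)+\frac14\sum_{v\in\mathcal V}\|Pv\|_2^2\le\min F+\frac{2d-s}{4}+O_d(B^{-2/d}).$$
Some outcome of the rounding attains this bound. □
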